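# Exact Persistent Homology for Large Datasets from Subsamples of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology describes the shape of a dataset across scales, but it is too expensive to compute for very large point clouds. A common remedy is to use small subsamples, at the price of a bias that decays polynomially in the subsample size. We show that for typical data this bias can be removed entirely above any fixed scale. We give an adaptive method that returns a subsample with exactly the same Čech persistent homology as its input above that scale, in all degrees. For every set of $N$ points in fixed dimension, after a small random conformal map, the subsample has expected size $O(\log N)$ and is found in expected time $O(N\log N)$. No manifold, density, or general position assumption is needed. For arbitrary compact sets, the error decays exponentially in the subsample size. The logarithmic size and the exponential rate are both optimal. For the Vietoris–Rips filtration, exact subsamples of logarithmic size exist in degrees 0 and 1, but not always in degree 2.

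**Keywords:** Adaptive subsampling; coresets; Möbius transformations; smoothed analysis.

## 1 Introduction

*Persistent homology* records the components, loops, and voids that appear and disappear as a dataset is thickened. Its output, the *persistence diagram*, is the main descriptor of topological data analysis. The chief obstacle to its use is cost. For $N$ points in $\mathbb R^m$, the Betti numbers of a single Čech complex can already be of order $N^{\lceil m/2\rceil}$ (Edelsbrunner and Pach, 2024).

Subsampling replaces the dataset by subsets of size $n\ll N$. Chazal et al. (2015) averaged the persistence landscapes of many random subsamples, and Cao and Monod (2022) extended this approach to other vectorizations, persistence measures, and Fréchet means. In these analyses the error splits into a variance and a bias. Drawing more subsamples does not reduce the bias, and its bounds decay only polynomially in $n$.

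This leaves a basic question: how many points of a large dataset are needed to obtain its persistent homology with no bias at all? The smallest scales must be excluded, since the diagram in degree 0 counts the points. Even above a fixed scale, the worst case requires a constant fraction of the data. We prove that such cases are exceptional among the small conformal deformations of *every* dataset, and that on average $O(\log N)$ points suffice.

### 1.1 Related Work

Sparse filtrations (Sheehy, 2013) approximate persistence diagrams with a size that is polynomial in the inverse error. The Flood complex (Graf et al., 2025; see also arXiv:2612.22594) combines a few landmarks with filtration values from the full dataset, and is also approximate. Among exact reductions, the subsample of Minian (2025) preserves the Vietoris–Rips homotopy type at one scale. Koyama et al. (2023) reduce the number of triangles needed in degree 1, but keep all the points.

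The closest results are those of Arnal, Cohen-Steiner, and Divol (2023, 2024); see also Song et al. (2023) for surfaces. They show that the distance function to a generic $C^2$ submanifold has finitely many critical points, and that well-spaced dense samples of it have boundedly many at large scales. They also show that, on submanifolds, the error at large scales is quadratic in the sampling radius. We obtain finiteness for arbitrary compact sets, with a uniform bound in expectation, and replace the polynomial error by one that is exponentially small or zero. To our knowledge, no exact subsamples of logarithmic size were previously known.

Several of our tools are classical. We use the regularization of Lasry and Lions (1986) and the parametrization of Minty (1962). The resulting sublevel sets are the skin bodies of Edelsbrunner (1999), who determined their homotopy type for finite sets. Averaging over small perturbations of a worst-case input is the *smoothed analysis* of Spielman and Teng (2004). Counting critical points on average over a family is a standard device of integral geometry, used for persistence by Cohen-Steiner and Commaret (2024). Our subdivision follows the pattern of Plantinga and Vegter (2004), and bounding its cost by an integral follows Burr et al. (2009).

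### 1.2 Contributions

We introduce an adaptive subsampling method and analyze it under a random conformal map with only $m$ parameters.

- For finite datasets, the method always returns a subsample that is exact for the Čech filtration above a given scale. Its expected size is $O(\log N)$ and its expected running time is $O(N\log N)$ (Theorem 7). For almost every fixed conformal image of any compactly supported distribution, i.i.d. samples have exact subsamples of polylogarithmic size (Theorem 8).
- For arbitrary compact sets, the expected number of critical points above the scale is bounded independently of the set, and $n$ points give a bottleneck error of $\exp(-\Omega(n))$ (Theorem 9).
- For the Vietoris–Rips filtration, exact subsamples of expected size $O(\log N)$ exist in degrees 0 and 1 (Theorem 10).
- The Čech size and error rates are optimal, the perturbation cannot be dropped, and the Vietoris–Rips result fails in degree 2 (Propositions 11 and 12).

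### 1.3 Outline

Section 2 introduces exact subsamples, the perturbation model, and skin functions. Section 3 presents the method and the main theorems. Section 4 interprets the parameters and gives lower bounds, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Persistent Homology and Conformal Perturbations

We write $\mathcal B(x,R)$ for a closed ball in $\mathbb R^m$, and $\mathcal B(R)$ if $x=0$. Compact sets are nonempty, and homology has coefficients in a field. The symbols $c,C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change between occurrences.

### 2.1 Persistent Homology above a Scale

For a compact set $A$, let $d_A$ be the distance function and $\Pi_A(z)$ the set of points of $A$ nearest to $z$. A point $z$ is *critical* if $z\in\operatorname{conv}\Pi_A(z)$. We identify the Čech filtration with the offsets $A^t=\{d_A<t\}$. The Vietoris–Rips (VR) complex $\mathrm{VR}(A,t)$ consists of the finite subsets of diameter at most $t$.

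Fix $0<r\le1$. Let $D_r[A]$ be the Čech persistence diagram, in a given degree, with homology set to zero for $t<r$. Thus features that die by scale $r$ are deleted, and the remaining births before $r$ are moved to $r$. The bottleneck distance is denoted by $\mathrm W_\infty$.

**Definition 1.** A subset $S\subseteq A$ is *$r$-exact* if $S^t\hookrightarrow A^t$ is a homotopy equivalence for all $t\ge r$. It is *$r$-exact for VR in degree $k$* if $H_k(\mathrm{VR}(S,t))\to H_k(\mathrm{VR}(A,t))$ is an isomorphism for all $t\ge r$.

An $r$-exact subset has $D_r[S]=D_r[A]$ in every degree, including all features of small persistence.

### 2.2 Conformal Perturbations

For $v\in\mathbb R^m$, consider the Möbius transformation
$$
g_v(x)=\frac{x-\|x\|^2v}{1-2\langle x,v\rangle+\|x\|^2\|v\|^2}.
$$
It is the translation by $-v$ conjugated by inversion in the unit sphere, so $g_v\circ g_{v'}=g_{v+v'}$. On $\mathcal B(1)$ it multiplies each distance by $1+O(\|v\|)$. Unlike independent noise, it keeps the data on a manifold if they were on one, and it keeps cospherical points cospherical.

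Let $\sigma_0\le1/20$ be a sufficiently small absolute constant. Throughout, $0<\sigma\le\sigma_0$, the vector $\boldsymbol v$ is uniform on $\mathcal B(\sigma)$, and
$$
\Gamma=(\sigma r^4)^{-m}.
$$
For $\|v\|\le\sigma_0$, the map $g_v$ is 2-Lipschitz on $\mathcal B(1)$ and sends it into $\mathcal B(2)$. Where measurability is not evident, upper bounds refer to outer expectations.

### 2.3 Skin Functions

The distance function has a discontinuous gradient, so we replace it by the *skin function*
$$
F_A(w)=\max_{z\in\mathbb R^m}\big\{d_A(z)^2-2\|z-w\|^2\big\}.\tag{1}
$$

**Lemma 2.** *Let $A\subseteq\mathbb R^m$ be compact.*

(a) *The maximizer $z_A(w)$ in (1) is the unique $z$ with $2w-z\in\operatorname{conv}\Pi_A(z)$. The map $e_A(w)=z_A(w)-w$ is 1-Lipschitz, and $\nabla F_A=4e_A$.*

(b) *We have $F_A\ge d_A^2$. Equality holds at $w$ if and only if $e_A(w)=0$, that is, if and only if $w$ is critical.*

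(c) *For compact $T\subseteq A$ we have $F_T\ge F_A$. Equality holds at $w$ if and only if $d_T=d_A$ at $z_T(w)$, and then $z_T(w)=z_A(w)$. For each $w$, equality holds for some $T$ with at most $m+1$ points.*

(d) *For every $t>0$, the inclusion $\{F_A<t^2\}\hookrightarrow A^t$ is a homotopy equivalence.*

We write $y_A(w)=2w-z_A(w)$. A set as in the last sentence of (c) is a *basis* of $A$ at $w$.

## 3 Adaptive Subsampling for Persistent Homology

We describe the method for a pair of compact sets $A,B\subseteq\mathcal B(2)$. For the Čech filtration both will be the whole dataset, and for the VR filtration they will be two clusters. Set
$$
F=F_A+F_B,\qquad e=e_A+e_B.
$$
The *radius* of a cube is half its diagonal. Start with the closed grid cubes of radius $1/2$ that meet $\mathcal B(3)$. To process a cube $Q$ with center $w$ and radius $h$, compute bases $T_A$ and $T_B$ at $w$ and add them to the subsample. Then stop at $Q$ by the first of the following rules that applies:

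- (S1) $\|e(w)\|>3h$;
- (S2) $F(w)<r^2-16h^2$;
- (S3) $F_{T_A}=F_A$ and $F_{T_B}=F_B$ on all of $Q$.

If none applies, split $Q$ into $2^m$ cubes and process them. Let $P(A,B)\le\infty$ be the number of cubes processed.

### 3.1 Adaptive Subsampling for Pairs of Sets

**Exactness.** A basis fixes the value and gradient of the skin function at the center of its cube, whatever other points are later added.

**Lemma 3.** *Let $A'\subseteq A$ and $B'\subseteq B$ be compact sets containing all the bases computed for $A$ and $B$, respectively. Set $F'=F_{A'}+F_{B'}$ and $e'=e_{A'}+e_{B'}$. Then:*

(a) *$\langle e,e'\rangle>0$ outside $\mathcal B(3)$ and on cubes stopped by (S1);*

(b) *$F'<r^2$ on cubes stopped by (S2);*

(c) *$F'=F$ on cubes stopped by (S3);*

(d) *$F'\le F+8h^2$ on every processed cube of radius $h$.*

**Size.** A small cube is split only if $e$ is small there. The key step is to show that a conformal map pushes $e$ away from zero, at a speed that does not depend on the structure of the data.

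**Lemma 4.** *For compact $A\subseteq\mathcal B(2)$ and $\|v\|\le2\sigma_0$, there are maps $\tau^A_v:\mathcal B(5)\to\mathbb R^m$ with the following properties.*

(a) *Each is $C$-Lipschitz and moves points by at most 1. Moreover $\tau_0^A=\mathrm{id}$, and $\tau^{g_vA}_{v'}\circ\tau^A_v=\tau^A_{v+v'}$ wherever both sides are defined.*

(b) *If $T\subseteq A$ is compact and $F_T(w)=F_A(w)$, then $F_{g_vT}=F_{g_vA}$ at $\tau_v^A(w)$.*

(c) *For every compact $B\subseteq\mathcal B(2)$ and $w\in\mathcal B(5)$,*
$$
\big\|(e_{g_vA}+e_{g_vB})(\tau^A_v(w))-F(w)\,v\big\|\le C\big(\|e(w)\|+\|v\|^2\big).
$$

Now let $A,B\subseteq\mathcal B(1)$, and let $F^v$ and $e^v$ be the functions of the pair $(g_vA,g_vB)$. Define the set of nearly critical points
$$
U_v(t)=\{w\in\mathcal B(4):\|e^v(w)\|\le t,\ F^v(w)\ge r^2/2\}.
$$

**Lemma 5.** *For all compact $A,B\subseteq\mathcal B(1)$ and all $t,\lambda>0$,*
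$$
\mathbb E[\operatorname{vol}U_{\boldsymbol v}(t)]\le C_m\Gamma t^m,\qquad
\mathbb P\Big(\sup_{s>0}s^{-m}\operatorname{vol}U_{\boldsymbol v}(s)>\lambda\Big)\le \frac{C_m\Gamma}{\lambda}.
$$

On average, boundedly many cubes are therefore split at each level. For finite sets, rule (S3) makes this number decay geometrically after $O(\log N)$ levels, however close together the points are.

**Proposition 6.** *If $A,B\subseteq\mathcal B(1)$ each have at most $N$ points, where $N\ge2$, then*
$$
\mathbb E[P(g_{\boldsymbol v}A,g_{\boldsymbol v}B)]\le C_m\Gamma\log N.
$$

### 3.2 Adaptive Subsampling for the Čech Filtration

#### 3.2.1 Case I: $\mathcal X$ Finite

Given $N$ points $\mathcal Y\subseteq\mathcal B(2)$, run the method with $A=B=\mathcal Y$, and let $S(\mathcal Y)$ be the union of the bases. If more than $N$ cubes are needed, stop and set $S(\mathcal Y)=\mathcal Y$. We count arithmetic operations on real numbers. Combining Lemma 3 and Proposition 6 gives our main result.

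**Theorem 7.** *For every finite $\mathcal Y\subseteq\mathcal B(2)$, the subsample $S(\mathcal Y)$ is $r$-exact. If $\mathcal Y=g_{\boldsymbol v}\mathcal X$, where $\mathcal X\subseteq\mathcal B(1)$ is any set of $N\ge2$ points, then*
$$
\mathbb E\,|S(\mathcal Y)|\le C_m\Gamma\log N,
$$
*and the expected running time is at most $C_m\Gamma N\log N$.*

The method is deterministic and is not told $\boldsymbol v$. The diagrams of $S(\mathcal Y)$ can be computed in time polynomial in its size. Hence, for fixed $m,r,\sigma,\delta$, Markov's inequality shows that $D_r[\mathcal Y]$ is computed exactly in all degrees in $O(N\log N)$ time with probability at least $1-\delta$.

The perturbation may also be fixed once, before any data are drawn.

**Theorem 8.** *Let $\pi$ be any Borel probability measure on $\mathcal B(1)$. For almost every $v\in\mathcal B(\sigma_0)$, the following holds. If $\mathcal Y_N$ consists of the first $N$ terms of an i.i.d. sequence with law $(g_v)_*\pi$, then almost surely*
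$$
|S(\mathcal Y_N)|\le(\log N)^3\quad\text{for all sufficiently large }N.
$$

#### 3.2.2 Case II: $\mathcal X$ Compact

For an infinite set we replace (S3) by the rule $h\le\epsilon/2$. Let $S_\epsilon(\mathcal Y)$ be the resulting union of bases. It is always finite.

**Theorem 9.** *For every compact $\mathcal Y\subseteq\mathcal B(2)$ and $0<\epsilon\le1$, in every degree,*
$$
\mathrm W_\infty\big(D_r[S_\epsilon(\mathcal Y)],D_r[\mathcal Y]\big)\le\epsilon.
$$
*Suppose $\mathcal Y=g_{\boldsymbol v}\mathcal X$, where $\mathcal X\subseteq\mathcal B(1)$ is any compact set, and let $0<\delta<1$.*

(a) *With probability at least $1-\delta$, simultaneously for all $\epsilon$,*
$$
|S_\epsilon(\mathcal Y)|\le C_m\Gamma\delta^{-1}\log(2/\epsilon).
$$

(b) *The expected number of critical points $w$ with $d_{\mathcal Y}(w)\ge r$ is at most $C_m\Gamma$, and $D_r[\mathcal Y]$ is almost surely finite.*

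Thus, for almost every $v\in\mathcal B(\sigma_0)$, suitable $n$-point subsets of $g_v\mathcal X$ have error $\exp(-\Omega(n))$. This includes sets that are singular or fractal.

### 3.3 Adaptive Subsampling for the VR Filtration

We divide the data into small clusters and apply the method to pairs of clusters. This captures all long edges whose endpoints are mutual nearest neighbors between two clusters, and so gives generators in degree 1. A dimension count then shows that three more points per generator supply all the relations.

**Theorem 10.** *Let $\mathcal X\subseteq\mathcal B(1)$ be any set of $N\ge2$ points. Then $g_{\boldsymbol v}\mathcal X$ has a subset $S$ that is $r$-exact for VR in degrees 0 and 1, with*
$$
\mathbb E\,|S|\le C_mr^{-2m}\,\Gamma\log N.
$$

This is an existence result. We do not claim that the additional points can be found in near-linear time.

## 4 Parameters and Lower Bounds

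### 4.1 Interpreting Parameters

**Scale.** The parameter $r$ selects the scales that are reported. It introduces no error in any birth or death above $r$.

**Perturbation.** The parameter $\sigma$ appears only in the analysis. Exactness refers to the dataset $\mathcal Y$ that the method receives, and the theorems say that expensive inputs are rare among the conformal images of any $\mathcal X$. Deliberately perturbing a degenerate $\mathcal X$ changes its diagram by $O(\sigma)$, so it does not yield the exact diagram of $\mathcal X$.

**Dimension.** The ambient dimension affects the constants, at least exponentially, but not the order in $N$. We have not optimized the powers of $r$.

### 4.2 Lower Bounds

Let $m=2$ and $r=1/10$. Let $\mathcal W$ be the unit circle together with its center, and let $\mathcal W_N$ consist of the center and $N-1$ equally spaced points of the circle. Diagrams in the next statement are in degree 1, and $\mathrm{OT}_p$ is the optimal partial transport distance used by Cao and Monod (2022).

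**Proposition 11.** *Let $\|v\|\le\sigma_0$ and let $N$ be sufficiently large.*

(a) *Every $n$-point subset $S\subseteq g_v\mathcal W$ has $\mathrm W_\infty(D_r[S],D_r[g_v\mathcal W])\ge c\,9^{-n}$.*

(b) *If $S\subseteq g_v\mathcal W_N$ and $D_r[S]=D_r[g_v\mathcal W_N]$, then $|S|\ge c\log N$. If moreover $v=0$, then $|S|\ge(N-1)/2$.*

(c) *Let $\pi$ put half its mass at the center and half uniformly on the circle. Let $\bar D$ be the mean persistence measure of the diagrams $D_r$ of any number of i.i.d. $n$-point samples from $(g_v)_*\pi$. For $1\le p<\infty$ and large $n$,*
$$
\mathbb E\big[\mathrm{OT}_p^p(\bar D,D_r[g_v\mathcal W])\big]\ge c\,(c/n^2)^p.
$$

By (c), the polynomial bias of uniform multiple subsampling survives both the perturbation and the truncation. The gain in Theorem 9 therefore depends on how the points are chosen.

**Proposition 12.** *For arbitrarily large $N$, there is an $N$-point subset $\mathcal X$ of the unit circle with the following property. For every $\|v\|\le\sigma_0$, each subset of $g_v\mathcal X$ that is $r$-exact for VR in degree 2 has at least $cN$ points.*

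## 5 Discussion

Above any fixed scale, the Čech persistent homology of a typical large dataset is exactly that of logarithmically many of its points, and these points can be found in near-linear time. Here "typical" refers only to a small conformal deformation of an arbitrary dataset. For the VR filtration, the same size bound holds in degrees 0 and 1 and fails in degree 2.

Our results are theoretical, and we have not tested the method numerically. Two questions remain open: whether the constants can be made to depend mainly on an intrinsic dimension, and whether the subsample of Theorem 10 can be found in near-linear time.

# Supplementary Materials

## A Background Results

We use four published results.

1. **Stability** (Chazal et al., 2016). The offset homology of a compact subset of $\mathbb R^m$ is q-tame: its maps between distinct scales have finite rank. Two $\epsilon$-interleaved q-tame modules have diagrams within bottleneck distance $\epsilon$.
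2. **Tubes** (Wongkew, 1993). Let $Z\subseteq\mathbb R^m$ be the zero set of a nonzero polynomial of degree at most $D$. The points of $\mathcal B(5)$ within distance $h$ of $Z$ have volume at most $C_{m,D}\,h$.
3. **Quantifier elimination** (Basu et al., 2006). Every first-order formula over the reals is equivalent to a quantifier-free one. In particular, a fixed formula can be evaluated at given real parameters in a bounded number of operations.
4. **Optimization in fixed dimension** (Chazelle and Matoušek, 1996, derandomizing Clarkson, 1995). For a convex quadratic program with a fixed number of variables and $N$ linear constraints, an optimum and a minimal set of constraints determining it can be found in $O(N)$ operations.

We also need the following version of the usual deformation lemma.

**Lemma 13.** *Let $f\le g$ be continuous functions on $\mathbb R^m$, where $f$ has compact sublevel sets. Let $V$ be a Lipschitz vector field whose flow does not increase $f$. Suppose that, on a neighborhood of $\{f<t\le g\}$, the function $g$ is $C^1$ and $\langle\nabla g,V\rangle<0$. Then $\{g<t\}\hookrightarrow\{f<t\}$ is a homotopy equivalence.*

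*Proof.* The flow preserves $\{f<t\}$. It also preserves $\{g<t\}$, since $g$ would be strictly decreasing at the first time a trajectory reached $g=t$.

Let $K\subseteq\{f<t\}$ be compact and let $t'=\max_Kf$. On the compact set $\{f\le t',\,g\ge t\}$, the function $g$ decreases at a rate bounded away from zero. So the flow carries $K$ into $\{g<t\}$ in finite time. The inclusion is therefore a weak homotopy equivalence. Both sets are open in $\mathbb R^m$, so Whitehead's theorem applies. ∎

## B Technical Proofs for Skin Functions

*Proof of Lemma 2.* (a) Write $d_A(z)^2=\|z\|^2-k_A(z)$, where
$$
k_A(z)=\max_{x\in A}\big(2\langle z,x\rangle-\|x\|^2\big).
$$
This function is convex, with subdifferential $2\operatorname{conv}\Pi_A(z)$. The objective in (1) is thus strongly concave, and its optimality condition is $2w-z\in\operatorname{conv}\Pi_A(z)$. Monotonicity of the subdifferential gives
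$$
\langle z-z',y-y'\rangle\ge0\quad\text{for }y\in\operatorname{conv}\Pi_A(z),\ y'\in\operatorname{conv}\Pi_A(z').\tag{2}
$$
Substitute $z=w+e_A(w)$ and $y=w-e_A(w)$, and likewise at $w'$. This yields $\|e_A(w)-e_A(w')\|\le\|w-w'\|$. Danskin's theorem gives $\nabla F_A=4e_A$.

(b) Take $z=w$ in (1) and use uniqueness of the maximizer.

(c) Since $d_T\ge d_A$, for $z=z_A(w)$ we have
$$
F_T(w)\ge d_T(z)^2-2\|z-w\|^2\ge F_A(w).
$$
Equality forces $z=z_T(w)$ and $d_T(z)=d_A(z)$. Conversely, if $d_T=d_A$ at $z_T(w)$, then evaluating (1) there gives $F_A(w)\ge F_T(w)$. By Carathéodory's theorem, $y_A(w)\in\operatorname{conv}T$ for some $T\subseteq\Pi_A(z)$ with at most $m+1$ points. By (a), $z_T(w)=z$, so $T$ is a basis.

(d) Let $x\in\Pi_A(w)$. Applying (2) to $(z_A(w),y_A(w))$ and $(w,x)$ gives $\langle e_A(w),w-x\rangle\ge\|e_A(w)\|^2$. Hence the upper right derivative of $d_A^2$ along $-e_A$ is nonpositive. Where $d_A^2<F_A$, we have $\langle\nabla F_A,-e_A\rangle<0$ by (a) and (b). Apply Lemma 13 with $f=d_A^2$, $g=F_A$, and $V=-e_A$. ∎

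*Proof of Lemma 3.* At the center $w$ of a processed cube, Lemma 2(c) gives $F'(w)=F(w)$ and $e'(w)=e(w)$. Both $e$ and $e'$ are 2-Lipschitz. So on the cube they are within $2h$ of $e(w)$, and $F$ and $F'$ are within $4h^2$ of the affine function
$$
x\mapsto F(w)+4\langle e(w),x-w\rangle.\tag{3}
$$
This proves (d). If (S1) fails, it also gives $F'\le F(w)+16h^2$, which proves (b). Part (c) follows from $F_{T_A}\ge F_{A'}\ge F_A$ and the same inequalities for $B$.

For (a), note that two vectors within $\frac23\|a\|$ of a vector $a\ne0$ have positive inner product, because $\arcsin(2/3)<\pi/4$. Under (S1), take $a=e(w)$. At a point $x\notin\mathcal B(3)$, take $a=2x$. Here $\|e(x)-2x\|=\|y_A(x)+y_B(x)\|\le4$, and the same holds for $e'$. ∎

## C Technical Proofs for the Subsample Size

### C.1 Transport by Conformal Maps

*Proof of Lemma 4.* Lift $x\in\mathbb R^m$ to $\hat x=(x,\|x\|^2)$. For two points of $\mathbb R^m\times\mathbb R$, set
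$$
\beta\big((z,k),(y,q)\big)=k+q-2\langle z,y\rangle.
$$
Call $(Z,Y)$ a *contact element* of $A$ if
$$
Y\in\operatorname{conv}\hat A,\qquad \beta(Z,\hat x)\ge0\ \text{ for all }x\in A,\qquad\beta(Z,Y)=0.
$$
For $Z=(z,k)$ and $Y=(y,q)$, these conditions say exactly that
$$
k=k_A(z),\qquad y\in\operatorname{conv}\Pi_A(z),\qquad q=2\langle z,y\rangle-k.
$$
By Lemma 2(a), each $w$ is the *midpoint* $(z+y)/2$ of exactly one contact element. For $w\in\mathcal B(5)$ we have $\|y\|\le2$, $\|z\|\le12$, $0\le q\le4$, and $|k|\le52$. All four quantities are $C$-Lipschitz functions of $w$ on this ball.

Define the projective map
$$
\Lambda_v(p,k)=\frac{(p-kv,\ k)}{\ell_v(p,k)},\qquad\ell_v(p,k)=1-2\langle p,v\rangle+k\|v\|^2.
$$
For small $\sigma_0$, we have $1/2\le\ell_v\le2$ on $\{\|p\|\le12,\,|k|\le52\}$. Direct expansion gives
$$
\Lambda_v\hat x=\widehat{g_v(x)},\qquad\Lambda_{v'}\Lambda_v=\Lambda_{v+v'},\qquad
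\beta(\Lambda_vZ,\Lambda_vY)=\frac{\beta(Z,Y)}{\ell_v(Z)\ell_v(Y)}.
$$
A projective map with positive denominator preserves convex hulls. Hence $\Lambda_v$ sends contact elements of $A$ to contact elements of $g_vA$. Define $\tau_v^A(w)$ as the midpoint of the image of the contact element with midpoint $w$.

Part (a) follows from these formulas when $\sigma_0$ is small. For (b), Lemma 2(c) shows that $T$ and $A$ have the same contact element at $w$. Its image is a contact element of both $g_vT$ and $g_vA$, so their skin functions agree at its midpoint.

For (c), the first component of $\Lambda_v(p,k)$ is $p+2\langle p,v\rangle p-kv+O(\|v\|^2)$. For the contact element of $A$ at $w$,
$$
\tfrac12(k+q)=\langle z,y\rangle,\qquad
\tfrac12(q-k)=d_A(z)^2-2\langle z,e_A\rangle=F_A(w)-2\langle w,e_A\rangle.
$$
Put $w_A=\tau_v^A(w)$, and evaluate $z_A,y_A,e_A$ at $w$. Taking the half-sum and half-difference of the two expansions gives
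$$
w_A=w+\langle z_A,v\rangle z_A+\langle y_A,v\rangle y_A-\langle z_A,y_A\rangle v+O(\|v\|^2),\tag{4}
$$
$$
e_{g_vA}(w_A)=e_A+\langle z_A,v\rangle z_A-\langle y_A,v\rangle y_A+\big(F_A(w)-2\langle w,e_A\rangle\big)v+O(\|v\|^2).\tag{5}
$$
The same formulas hold for $B$, and
$$
z_B=y_A+e(w),\qquad y_B=z_A-e(w).
$$
Let $\eta=\|e(w)\|+\|v\|^2$. Since (4) is symmetric in $z$ and $y$, we get $\|w_A-w_B\|=O(\eta)$. On adding (5) for $A$ and $B$, the antisymmetric terms cancel up to $O(\eta)$, leaving
$$
e_{g_vA}(w_A)+e_{g_vB}(w_B)=F(w)v+O(\eta).
$$
Finally, $e_{g_vB}$ is 1-Lipschitz, so we may replace $w_B$ by $w_A$. All implied constants are absolute. ∎

### C.2 Volume Estimation

*Proof of Lemma 5.* Pull the nearly critical set back to the unperturbed data:
$$
U_v^A(t)=\{u\in\mathcal B(5):\tau_v^A(u)\in U_v(t)\}.
$$
The defining functions are jointly continuous, so this set is jointly measurable in $(u,v)$. By Lemma 4(a), $\tau_{-v}^{g_vA}$ maps $\mathcal B(4)$ into $\mathcal B(5)$ and is a right inverse of $\tau_v^A$. Therefore
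$$
U_v(t)=\tau_v^A(U_v^A(t)),\qquad\operatorname{vol}U_v(t)\le C_m\operatorname{vol}U_v^A(t).\tag{6}
$$

Suppose $u\in U_v^A(t)\cap U_{v'}^A(t')$. Apply Lemma 4(c) to the pair $(g_vA,g_vB)$, at the point $\tau_v^A(u)$, with parameter $v'-v$. For an absolute constant $C_0\ge1$, this gives
$$
r^2\|v-v'\|\le C_0\big(t+t'+\|v-v'\|^2\big).
$$
Partition $\mathcal B(\sigma_0)$ into at most $C_mr^{-2m}$ Borel pieces of diameter at most $r^2/(2C_0)$, and put $L=2C_0/r^2$. For $v,v'$ in the same piece, the quadratic term can be absorbed, so
$$
U_v^A(t)\cap U_{v'}^A(t')\ne\emptyset\quad\Longrightarrow\quad\|v-v'\|\le L(t+t').\tag{7}
$$
For fixed $u$, the set $\{v:u\in U_v^A(t)\}$ thus has volume at most $C_mr^{-2m}(Lt)^m$. By Fubini's theorem, for every Borel set $\Omega\subseteq\mathcal B(5)$,
$$
\mathbb E\big[\operatorname{vol}(U_{\boldsymbol v}^A(t)\cap\Omega)\big]\le C_m\Gamma t^m\operatorname{vol}\Omega.\tag{8}
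$$
Together with (6), this proves the first bound.

For the second bound, fix a piece. Consider those $v$ in it for which $\operatorname{vol}U_v^A(t_v)>\lambda t_v^m$ for some $t_v>0$. The numbers $t_v$ are bounded. By Vitali's covering lemma, there are countably many disjoint balls $\mathcal B(v_i,Lt_{v_i})$ whose fivefold enlargements cover all these $v$. By (7), the sets $U_{v_i}^A(t_{v_i})$ are disjoint, so
$$
\lambda\sum_it_{v_i}^m\le\operatorname{vol}\mathcal B(5).
$$
The parameters under consideration therefore have volume at most $C_mL^m/\lambda$. Sum over the pieces, divide by $\operatorname{vol}\mathcal B(\sigma)$, and use (6). ∎

### C.3 Counting Cubes

*Proof of Proposition 6.* Let $s_h$ be the number of split cubes of radius $h$. All cubes lie in $\mathcal B(4)$, so
$$
P\le C_mr^{-m}+2^m\sum_{h\le r/8}s_h,\tag{9}
$$
where $h$ ranges over powers of $1/2$.

Let $Q$ be a split cube with $h\le r/8$. Since (S1) and (S2) fail, the estimates around (3) give $\|e^v\|\le5h$ and $F^v\ge r^2-32h^2\ge r^2/2$ on $Q$. Thus
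$$
Q\subseteq U_v(5h),\qquad s_h\le C_mh^{-m}\operatorname{vol}U_v(5h).\tag{10}
$$
Neither (9) nor (10) uses finiteness of the sets or rule (S3).

Let $\Sigma_A$ be the union of the boundaries of the sets $\{F_T=F_{T\cup\{a\}}\}$, over $a\in A$ and $T\subseteq A$ with $1\le|T|\le m+1$. It does not depend on $v$. There are at most $N^{m+2}$ such sets.

By quantifier elimination, each is defined by sign conditions on at most $C_m$ polynomials of degree at most $C_m$. Its boundary lies in the zero set of the product of those polynomials that are not identically zero. By the tube bound, the set $\Omega_A$ of points in $\mathcal B(5)$ within distance $Ch$ of $\Sigma_A$ satisfies
$$
\operatorname{vol}\Omega_A\le C_m\min(1,N^{m+2}h).
$$
By Lemma 2(c), $\{F_T=F_A\}=\bigcap_{a\in A}\{F_T=F_{T\cup\{a\}}\}$. Its boundary is therefore contained in $\Sigma_A$.

Now (S3) fails on $Q$, say for $g_vA$ with basis $g_vT$. Then $F_{g_vT}=F_{g_vA}$ holds at the center of $Q$ and fails at some other point of $Q$. Apply Lemma 4(b) with $-v$ and with $v$. It shows that the connected set $\tau_{-v}^{g_vA}(Q)$ meets both $\{F_T=F_A\}$ and its complement, so it meets $\Sigma_A$. Its diameter is at most $Ch$, and hence
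$$
Q\subseteq\tau_v^A\big(U_v^A(5h)\cap\Omega_A\big).
$$
The same argument applies if (S3) fails for $g_vB$. Comparing volumes and using (8) for both $A$ and $B$, we obtain
$$
\mathbb E[s_h]\le C_m\Gamma\min(1,N^{m+2}h).\tag{11}
$$
Summing over $h$ in (9) proves the claim. ∎

## D Technical Proofs for the Čech Filtration

### D.1 Case I: $\mathcal X$ Finite

*Proof of Theorem 7.* Write $S=S(\mathcal Y)$. Exactness is trivial if $S=\mathcal Y$. Otherwise the method has terminated, and the stopped cubes cover $\mathcal B(3)$.

Let $F=2F_{\mathcal Y}$, $F'=2F_S$, and $t\ge r$. By Lemma 3, a point with $F<2t^2\le F'$ lies in no cube stopped by (S2) or (S3). So $\langle e,e'\rangle>0$ there. Lemma 13, with $V=-e$, shows that
$$
\{F_S<t^2\}\hookrightarrow\{F_{\mathcal Y}<t^2\}
$$
is a homotopy equivalence. By Lemma 2(d), so is $S^t\hookrightarrow\mathcal Y^t$.

In both cases $|S|\le2(m+1)P(\mathcal Y,\mathcal Y)$, so Proposition 6 gives the size bound. It remains to process a cube in $C_mN$ operations. Problem (1) is equivalent to maximizing
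$$
\|z\|^2-k-2\|z-w\|^2\quad\text{subject to}\quad k\ge2\langle z,x\rangle-\|x\|^2\quad(x\in\mathcal Y).
$$
This is a convex quadratic program in $m+1$ variables, so $F(w)$, $e(w)$, and a basis $T$ are found in linear time. By Lemma 2(c), rule (S3) holds if and only if $F_T=F_{T\cup\{x\}}$ on $Q$ for each $x\in\mathcal Y$. Each of these $N$ conditions is a first-order formula whose size depends only on $m$. ∎

*Proof of Theorem 8.* Take $\sigma=\sigma_0$. Let $X_1,X_2,\ldots$ be i.i.d. with law $\pi$, independent of $\boldsymbol v$, and put $\mathcal Y_N=g_{\boldsymbol v}\{X_1,\ldots,X_N\}$. Write $U^N(t)$, $s_h^N$, and $P_N$ for the quantities associated with the pair $(\mathcal Y_N,\mathcal Y_N)$.

We use backwards analysis (Seidel, 1993). Fix $w$, and call an index $i\le N$ *essential* if deleting the $i$th observation changes $F_{\mathcal Y_N}(w)$. Since a basis exists, at most $m+1$ indices are essential. If $w\in U^N(t)\setminus U^{N-1}(t)$, then $N$ is essential by Lemma 2(c). Exchangeability gives
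$$
\mathbb P\big(w\in U^N(t)\setminus U^{N-1}(t)\big)\le\frac{m+1}{N}\,\mathbb P\big(w\in U^N(t)\big).
$$
Let $I_j=[2^j,2^{j+1}]$ for $j\ge1$. Integrating in $w$ and applying Lemma 5 conditionally on the $X_i$ yields
$$
\mathbb E\Big[\operatorname{vol}\bigcup_{N\in I_j}U^N(t)\Big]\le C_m\Gamma t^m.
$$
By (10), $\mathbb E[\max_{N\in I_j}s_h^N]\le C_m\Gamma$. Summing (11) over $I_j$ bounds the same expectation by $C_m\Gamma2^{j(m+3)}h$. Hence (9) gives
$$
\mathbb E\Big[\max_{N\in I_j}P_N\Big]\le C_m\Gamma j.
$$
By Markov's inequality and the Borel–Cantelli lemma, this maximum is almost surely at most $j^{5/2}$ for all large $j$. Fubini's theorem gives the statement for almost every fixed $v$. ∎

### D.2 Case II: $\mathcal X$ Compact

*Proof of Theorem 9.* Write $S=S_\epsilon(\mathcal Y)$, $F=2F_{\mathcal Y}$, $F'=2F_S$, and
$$
G=\max(F,\,F'-2\epsilon^2).
$$
Let $t\ge r$. At a point with $F<2t^2\le G$, we have $F'>F+2\epsilon^2$ and $F'\ge r^2$. By Lemma 3(b,d), this point lies in no cube stopped by (S2) or by the rule $h\le\epsilon/2$. Thus $\langle e,e'\rangle>0$ and $G=F'-2\epsilon^2$ near it.

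Lemmas 13 and 2(d) now show that $\{G<2t^2\}\hookrightarrow\mathcal Y^t$ is a homotopy equivalence. Moreover,
$$
\{F_S<t^2\}\subseteq\{G<2t^2\}\subseteq\{F_S<(t+\epsilon)^2\}.
$$
The truncated persistence modules of $S$ and $\mathcal Y$ are therefore $\epsilon$-interleaved, which gives the error bound. Part (a) follows from (9), (10), and the second bound of Lemma 5, since there are $O(\log(2/\epsilon))$ levels.

For (b), let $w$ be critical with $d_{\mathcal Y}(w)\ge r$. Then $w\in\mathcal B(2)$, $e(w)=0$, and $F(w)\ge2r^2$. So $\mathcal B(w,t/2)\subseteq U_v(t)$ for small $t$. Applying this to any finite collection of such points shows that their number is at most
$$
C_m\liminf_{j\to\infty}j^m\operatorname{vol}U_v(1/j).
$$
Fatou's lemma and Lemma 5 bound the expectation by $C_m\Gamma$.

Finally, suppose $[s,t)$ contains no critical value of $d_{\mathcal Y}$. Apply Lemma 13 at level $t^2$ with $f=F_{\mathcal Y}$, $g=F_{\mathcal Y}+t^2-s^2$, and $V=-e_{\mathcal Y}$. With Lemma 2(d), it shows that $\mathcal Y^s\hookrightarrow\mathcal Y^t$ is a homotopy equivalence. Almost surely, the truncated module thus changes at only finitely many scales. Since it is q-tame, its diagram is finite. ∎

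## E Technical Proofs for the VR Filtration

*Proof of Theorem 10.* Partition $\mathcal X$, independently of $v$, into $K\le C_mr^{-m}$ nonempty parts of diameter at most $r/8$. Their images $A_1,\ldots,A_K$ partition $\mathcal Y=g_v\mathcal X$ and have diameter at most $r/4$. Choose $a_i\in A_i$. Call two parts *near* if their distance is less than $r/2$, and *far* otherwise.

Run the method on each far pair, with $r/2$ in place of $r$. Let $P^*$ be the total number of cubes. By Proposition 6, $\mathbb E[P^*]\le C_mK^2\Gamma\log N$, so all the runs terminate almost surely.

Let $S_0$ consist of the $a_i$ and all the bases. Let $\mathcal G$ consist of the edges $a_ia_j$ for near pairs, and all edges between the two bases of a processed cube. Both $|S_0|$ and $|\mathcal G|$ are at most $C_m(K^2+P^*)$.

For $S_0\subseteq S\subseteq\mathcal Y$, let $\Delta(S)$ be the disjoint union of the full simplices on the sets $S\cap A_i$. For $t\ge r$, set
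$$
M_t(S)=H_1\big(\mathrm{VR}(S,t),\Delta(S)\big).
$$
This is the space of all 1-chains modulo boundaries and edges within a part. There is a natural exact sequence
$$
0\to H_1(\mathrm{VR}(S,t))\to M_t(S)\to H_0(\Delta(S))\to H_0(\mathrm{VR}(S,t))\to0,
$$
and $H_0(\Delta(S))\to H_0(\Delta(\mathcal Y))$ is an isomorphism. It therefore suffices to make $M_t(S)\to M_t(\mathcal Y)$ an isomorphism for all $t\ge r$.

**Generators.** We claim that $M_t(S)$ is spanned by the edges of $\mathcal G$ of length at most $t$. If $ab$ and $ab'$ are edges with $b,b'$ in the same part, the triangle $abb'$ gives $[ab]=[ab']$. Between near parts all edges are present, so each has the class of $a_ia_j$.

For a far pair, put $A'=S\cap A_i$ and $B'=S\cap A_j$. Given an edge between them, repeatedly shorten it by replacing one endpoint within its part. This preserves its class and ends at an edge $ab$ with $a\in\Pi_{A'}(b)$ and $b\in\Pi_{B'}(a)$. At $w=(a+b)/2$, Lemma 2(a) gives $z_{A'}(w)=b$ and $z_{B'}(w)=a$. Hence
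$$
e'(w)=0,\qquad F'(w)=\|a-b\|^2\ge(r/2)^2.
$$
By Lemma 3, $w$ lies in a cube stopped by (S3). Let $T\subseteq A'$ be its basis for $A_i$. Then $F_T(w)=F_{A'}(w)$, so $a\in\operatorname{conv}\Pi_T(b)$ and $d_T(b)=\|a-b\|$. Strict convexity of the ball forces $a\in T$. Likewise $b$ lies in the other basis, so $ab\in\mathcal G$. This proves the claim.

**Relations.** Let $V_t$ be the vector space with basis the edges of $\mathcal G$ of length at most $t$. Let $R_t(S)$ be the kernel of the surjection $V_t\to M_t(S)$. It increases with both $S$ and $t$. For $S\subseteq S'$, the map $M_t(S)\to M_t(S')$ is an isomorphism if and only if $R_t(S)=R_t(S')$.

We claim that if $R_t(S)\ne R_t(\mathcal Y)$, then adding at most three points enlarges $R_t(S)$. Suppose not. Then $M_t(S)\to M_t(S\cup J)$ is an isomorphism whenever $|J|\le3$. For an edge $ab$ of $\mathrm{VR}(\mathcal Y,t)$, let $\psi(ab)\in M_t(S)$ be the preimage of its class in $M_t(S\cup\{a,b\})$.

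The map $\psi$ vanishes on edges within a part. It also vanishes on the boundary of any triangle $abc$, as is seen in $M_t(S\cup\{a,b,c\})$. So $\psi$ defines a left inverse of $M_t(S)\to M_t(\mathcal Y)$. This map is then injective, a contradiction.

Let $t_0=r$, and let $t_1<t_2<\cdots$ be the edge lengths of $\mathcal Y$ that exceed $r$. Starting from $S_0$, treat these scales in order. At scale $t_i$, add points as in the claim until $R_{t_i}(S)=R_{t_i}(\mathcal Y)$. Later additions preserve this equality.

At $t_0$ we make at most $\dim R_{t_0}(\mathcal Y)$ additions. On reaching $t_i$ for $i\ge1$, we already have $R_{t_i}(S)\supseteq R_{t_{i-1}}(\mathcal Y)$. So we make at most $\dim R_{t_i}(\mathcal Y)-\dim R_{t_{i-1}}(\mathcal Y)$ additions there. The total is at most $|\mathcal G|$, and therefore
$$
|S|\le|S_0|+3|\mathcal G|\le C_m(K^2+P^*).
$$
Taking expectations completes the proof. ∎

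## F Technical Proofs for the Lower Bounds

*Proof of Proposition 11.* The map $g_v$ fixes the origin and sends the unit circle to the circle with center $v/(1-\|v\|^2)$ and radius $1/(1-\|v\|^2)$. After a similarity of ratio $1-\|v\|^2$, we may take $g_v\mathcal W$ to be the unit circle together with $x_0=(-\eta,0)$, where $\eta=\|v\|\le1/20$. The truncation scale remains at most $1/10$.

Put $\rho=(1+\eta)/2$. Every point of the unit disc is within $\rho$ of $g_v\mathcal W$, with equality at $(1-\rho,0)$. Thus the circle gives a feature lasting from the truncation scale to $\rho$. For $t>\rho$ the offset is a disc, so no feature dies later.

Suppose $S\subseteq g_v\mathcal W$ omits the arc of angles $(\theta,3\theta)$, where $0<\theta\le1/10$. Let $s=1-\rho+\theta^2/4$ and $z=s(\cos2\theta,\sin2\theta)$. We have $0.475\le s\le0.503$ and $0.5\le\rho\le0.525$. For every $x\in S$ on the circle,
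$$
\begin{aligned}
\|z-x_0\|^2&=(\rho+\theta^2/4)^2-4s\eta\sin^2\theta\ge\rho^2+\theta^2/8,\\
\|z-x\|^2&\ge(\rho-\theta^2/4)^2+4s\sin^2(\theta/2)\ge\rho^2+\theta^2/8.
\end{aligned}
$$
If $S^{0.4}$ also contains the circle, then the circle does not bound in $S^t$ for $0.4\le t\le d_S(z)$. Under these two conditions:

$(*)$ $D_r[S]$ has a point with birth at most $0.4$ and death at least $\rho+c\theta^2$. This point is at distance at least $c\theta^2$ from both the diagonal and $D_r[g_v\mathcal W]$.

(a) We may assume that the bottleneck distance is less than $1/100$. Then $H_1(S^{0.2})\ne0$. The disc of radius $0.2$ about $x_0$ is disjoint from the union $O$ of the discs centered on the circle, so $H_1(O)\ne0$.

Each ray from the origin meets $O$ in an interval, since the same circle point of $S$ is nearest along the whole ray. If some ray missed $O$, its complement would be connected and $H_1(O)$ would vanish. So every ray meets $O$, which implies that $S^{0.4}$ contains the circle. One of the $n+1$ disjoint arcs given by $\theta=3^{-j}/10$, for $0\le j\le n$, misses $S$. Now $(*)$ gives (a).

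(b) Stability gives $\mathrm W_\infty(D_r[g_v\mathcal W_N],D_r[g_v\mathcal W])\le C/N$, so the first claim follows from (a).

For $v=0$ and all $t$ slightly larger than $1/2$, the offset of $\mathcal W_N$ contains the circle and all $N-1$ spokes, but misses a point in each sector. Its first Betti number is thus at least $N-1$. On the other hand, $S^t$ is homotopy equivalent to a planar complex on $|S|$ vertices, so its first Betti number is at most $2|S|$.

(c) On the circle, $(g_v)_*\pi$ has a density bounded above and below by positive constants. So a sample $S$ of size $n$ omits the arc $(1/n,3/n)$ with probability at least $c$, and $S^{0.4}$ contains the circle with probability tending to one. By $(*)$, the measure $\bar D$ has expected mass at least $c$ on points that must be transported a distance of at least $c/n^2$. ∎

*Proof of Proposition 12.* Measure angles in full turns, and let $h>0$ be small. Let $\mathcal X$ consist of three groups:

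- the multiples of $h$ within $1/200$ of $0$;
- the multiples of $h/100$ within $1/50$ of $1/3$;
- the multiples of $h/100$ within $1/50$ of $2/3$.

Let $A_1,A_2,A_3$ be their images under $g_v$, identified with their angles on the image circle. Then $|A_1|\ge cN$. For small $\sigma_0$, each angle moves by at most $1/1000$, and spacings change by a factor of at most 2.

Let $t>r$ be the chord length of the angle $1/3+\delta$, where $\delta=h/10$. Each group spans a simplex of $\mathrm{VR}(g_v\mathcal X,t)$. Points $a_i\in A_i$ span a triangle if and only if
$$
a_2-a_1\le\tfrac13+\delta,\qquad a_3-a_2\le\tfrac13+\delta,\qquad 1+a_1-a_3\le\tfrac13+\delta.
$$
Call such a triangle *mixed*. Every $a\in A_1$ lies in one, because the spacing in $A_2$ and $A_3$ is at most $h/50<\delta/2$. If both $aa_2a_3$ and $a'a_2a_3$ are mixed triangles, adding the inequalities gives $|a-a'|\le3\delta<h/2$. Hence $a=a'$.

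Fix $a\in A_1$. Let $\omega_a$ be the 2-cochain equal to 1 on the oriented mixed triangles $aa_2a_3$ and to 0 on all other triangles. A tetrahedron containing $aa_2a_3$ has its fourth vertex in $A_2$ or $A_3$. It then has exactly two contributing faces, with opposite signs. So $\omega_a$ is a cocycle.

Choose mixed triangles $T$ through $a$ and $T'$ through another point of $A_1$. Let $L$ be the subcomplex of simplices that miss at least one group, and let $\Delta$ be the union of the three group simplices. Neighborhoods between two groups are nested. Therefore all edges from $A_i$ to $A_j$ have the same class in $H_1(L,\Delta)$.

Since $H_1(L)\to H_1(L,\Delta)$ is injective, $\partial T-\partial T'=\partial\xi$ for a 2-chain $\xi$ in $L$. The cycle $\zeta=T-T'-\xi$ satisfies $\omega_a(\zeta)=1$. If $a\notin S$, then $\omega_a$ vanishes on $\mathrm{VR}(S,t)$, so $[\zeta]$ is not in the image of $H_2(\mathrm{VR}(S,t))$. Every subset that is $r$-exact for VR in degree 2 therefore contains $A_1$. ∎
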